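# The Exact Complexity Order of the Linearized Alternating Direction Method under A Posteriori Step Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both sub-problems of the alternating direction method are linearized, the proximal coefficients $r,s$ can be tested on the step just computed, instead of being compared with matrix norms. The metric in the contraction inequality may then be indefinite, so that Fejér monotonicity no longer bounds the iterates. We consider solvable monotone structured variational inequalities with constraint $Ax+By=b$, penalty matrix $H$, and fixed coefficients that pass the test at every step. We prove that the residual tends to zero and that its smallest value over $N$ iterations is $O(N^{-1/3})$. The usual order $O(N^{-1/2})$ holds if $r/\|A^THA\|+s/\|B^THB\|\ge1$. Everywhere below this threshold, the exponent $1/3$ is optimal among dimension-free bounds, even for convex programs.

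**Keywords:** alternating direction method, linearization, backtracking, indefinite metric, iteration complexity

## 1 Introduction

Let $\mathcal X\subset\Re^{n_1}$ and $\mathcal Y\subset\Re^{n_2}$ be closed and convex, and let $f:\mathcal X\to\Re^{n_1}$ and $g:\mathcal Y\to\Re^{n_2}$ be continuous and monotone. We study the variational inequality for $(f,g)$ under the coupling constraint $Ax+By=b$, where $b\in\Re^m$. With a multiplier $\lambda$, it reads

$$w^*\in\mathcal W,\qquad (w-w^*)^TF(w^*)\ge0,\quad\forall\,w\in\mathcal W:=\mathcal X\times\mathcal Y\times\Re^m, \tag{1.1}$$

where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad F(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.$$

Its solution set $\mathcal W^*$ is assumed to be nonempty. The choice $f=\nabla\theta_1$, $g=\nabla\theta_2$ gives the optimality conditions of a separable convex program.

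He [8, Section 5] proposed a "simplifying version A" of the alternating direction method (ADM). Let $H$ be symmetric positive definite and let $r,s>0$. With the direct update form, the method is as follows.

**The linearized ADM-scheme:**

1. Find $x^{k+1}\in\mathcal X$ such that, for all $x\in\mathcal X$,
$$(x-x^{k+1})^T\{f(x^{k+1})-A^T[\lambda^k-H(Ax^k+By^k-b)]+r(x^{k+1}-x^k)\}\ge0. \tag{1.2a}$$
2. Find $y^{k+1}\in\mathcal Y$ such that, for all $y\in\mathcal Y$,
$$(y-y^{k+1})^T\{g(y^{k+1})-B^T[\lambda^k-H(Ax^{k+1}+By^k-b)]+s(y^{k+1}-y^k)\}\ge0. \tag{1.2b}$$
3. Set
$$\lambda^{k+1}=\lambda^k-H(Ax^{k+1}+By^{k+1}-b). \tag{1.2c}$$

We write $\Delta w^k=w^{k+1}-w^k$, and $\|w\|_S^2=w^TSw$ for any symmetric $S$, definite or not. For a fixed $\nu\in(0,1)$, the requirement of [8] at step $k$ is

$$\textbf{(Conditions A)}\qquad \|A\Delta x^k\|_H^2\le\nu r\|\Delta x^k\|^2,\qquad \|B\Delta y^k\|_H^2\le\nu s\|\Delta y^k\|^2 .$$

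These conditions can be enforced without knowing any matrix norm. One doubles the offending coefficient and repeats the step, and this happens only finitely often. We therefore study a run with fixed $r$ and $s$.

By [8, Theorem 5.4], Conditions A make $\|w^k-w^*\|^2_{M_A}$ decrease, where

$$M_A=\operatorname{diag}(rI-A^THA,\ sI,\ H^{-1}).$$

In [8] this matrix is treated as positive definite. Conditions A, however, make it positive only on the steps actually taken, and the decreasing quantity may become negative. The purpose of this paper is to determine what Conditions A guarantee by themselves.

Linearized ADM is usually analysed with coefficients chosen from matrix norms [13]. For positive semidefinite proximal terms, residuals of order $N^{-1/2}$ are standard [10]. An indefinite proximal term is allowed in [9], but still under a global norm bound. The norm-free methods of [11, 12, 14] use iterations different from (1.2). The closest earlier work is that of Goldstein et al. [7] on the backtracking primal-dual hybrid gradient method. They observe that a test on the current step can leave the metric indefinite, and they handle this by assuming that one of the two domains is bounded.

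We need no such assumption for our residual bounds. The answer is governed by

$$\Gamma=\frac{r}{\|A^THA\|}+\frac{s}{\|B^THB\|}\in(0,\infty].$$

*Dimension-free worst case under Conditions A (see Corollary 5.4)*

| | $\Gamma\ge1$ | $\Gamma<1$ |
|---|---|---|
| Smallest residual in $N$ steps | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/3})$ |
| Steps needed for residual $\varepsilon$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ |

Thus the test always drives the residual to zero. It can nevertheless accept coefficients that are polynomially slower than the conservative ones on the same problem.

Section 2 rewrites the scheme as a proximal point iteration. Section 3 analyses such iterations in an indefinite metric. The upper bounds and convergence statements are in Section 4, and the matching lower bounds are in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Normalization and the contraction inequality

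Fix $w^*\in\mathcal W^*$ and take $\sqrt r(x-x^*)$, $\sqrt s(y-y^*)$ and $H^{-1/2}(\lambda-\lambda^*)$ as new variables. The data become

$$H^{1/2}A/\sqrt r,\qquad H^{1/2}B/\sqrt s,\qquad (f-A^T\lambda^*)/\sqrt r,\qquad (g-B^T\lambda^*)/\sqrt s .$$

This preserves the scheme, Conditions A and $\Gamma$. From now on, therefore,

$$r=s=1,\qquad H=I,\qquad b=0,\qquad w^*=0,\qquad \Gamma=\|A\|^{-2}+\|B\|^{-2}.$$

Let $N_{\mathcal W}$ be the normal cone of $\mathcal W$. The operator $T=F+N_{\mathcal W}$ is monotone, and $0\in T(0)$. We define

$$\operatorname{res}(w)=\operatorname{dist}(0,T(w)),\qquad \|w\|_G^2=\|w\|^2+\|Ax\|^2+\|By\|^2,\qquad R=\|w^0\|_G .$$

We also put $P=I-A^TA$, $Q=I-B^TB$, $E_k=\|w^k\|_{M_A}^2$ and $\mu=(1-\nu)/4$. The symbol $C_\nu$ denotes constants that depend only on $\nu$.

The scheme (1.2) is equivalent to

$$A^T[\lambda^k-(Ax^{k+1}+By^k)]-P\Delta x^k\in(f+N_{\mathcal X})(x^{k+1}), \tag{2.1a}$$
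$$B^T\lambda^{k+1}-Q\Delta y^k\in(g+N_{\mathcal Y})(y^{k+1}), \tag{2.1b}$$
$$Ax^{k+1}+By^{k+1}=-\Delta\lambda^k. \tag{2.1c}$$

In particular,

$$(A^TB\Delta y^k-P\Delta x^k,\ -Q\Delta y^k,\ -\Delta\lambda^k)\in T(w^{k+1}), \tag{2.2}$$

and hence

$$\operatorname{res}(w^{k+1})\le(1+2\|A\|+\|B\|)\,\|\Delta w^k\|_G. \tag{2.3}$$

The first assertion of the next lemma is the contraction inequality of [8].

**Lemma 2.1.** *If Conditions A hold at step $k$, then*
$$E_{k+1}\le E_k-\mu\|\Delta w^k\|_G^2. \tag{2.4}$$
*If they hold at step $0$, then $\|\Delta w^0\|_G\le R/\mu$.*

**Proof.** By monotonicity, the vector in (2.2) has a nonnegative inner product with $w^{k+1}$. Using (2.1c), this reads
$$(w^{k+1})^TM_A\Delta w^k+(\Delta\lambda^k)^TB\Delta y^k\le0 .$$
Consequently,
$$E_k-E_{k+1}\ge\|\Delta x^k\|_P^2+\|\Delta y^k\|_Q^2+\|\Delta\lambda^k+B\Delta y^k\|^2 .$$
Under Conditions A, the first two terms sum to at least $(1-\nu)(\|\Delta x^k\|^2+\|\Delta y^k\|^2)$, while
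$$\|\Delta w^k\|_G^2\le2\|\Delta x^k\|^2+4\|\Delta y^k\|^2+2\|\Delta\lambda^k+B\Delta y^k\|^2 .$$
This proves (2.4). The second assertion follows from
$$0\ge E_1-E_0=2(w^0)^TM_A\Delta w^0+\|\Delta w^0\|_{M_A}^2\ge-2R\|\Delta w^0\|_G+2\mu\|\Delta w^0\|_G^2 .\qquad\square$$

### 2.2 The proximal point form

A cyclic shift of the updates turns ADM into a proximal point iteration; see [2]. This identity does not require definiteness. Put $u^k=(x^{k+1},y^k,\lambda^k)$, and define the symmetric matrix $K$ by

$$\|w\|_K^2=\|x\|_P^2+\|y\|_Q^2+\|\lambda-Ax\|^2 .$$

Expanding the form and applying the Cauchy–Schwarz inequality gives $|u^TKu'|\le2\|u\|_G\|u'\|_G$.

**Lemma 2.2.** *For $k\ge1$ we have $K(u^{k-1}-u^k)\in T(u^k)$. If Conditions A hold at steps $k-1$ and $k$, then*
$$\|u^k-u^{k-1}\|_K^2\ge\mu\|u^k-u^{k-1}\|_G^2. \tag{2.5}$$

**Proof.** We have $u^k-u^{k-1}=(\Delta x^k,\Delta y^{k-1},\Delta\lambda^{k-1})$. Let $e=Ax^{k+1}+By^k$. By (2.1c), $\Delta\lambda^{k-1}-A\Delta x^k=-e$. Therefore
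$$K(u^{k-1}-u^k)=(-P\Delta x^k-A^Te,\ -Q\Delta y^{k-1},\ e),$$
which belongs to $T(u^k)$ by (2.1a) and (2.1b).

Under Conditions A, the left side of (2.5) is at least $(1-\nu)(\|\Delta x^k\|^2+\|\Delta y^{k-1}\|^2)+\|e\|^2$. The squared $G$-norm is at most $4\|\Delta x^k\|^2+2\|\Delta y^{k-1}\|^2+2\|e\|^2$. $\square$

## 3 Proximal point steps in an indefinite metric

In this section, $T$ is any monotone operator with $0\in T(0)$, and $K$ is any symmetric matrix. We assume that

$$K(u^{k-1}-u^k)\in T(u^k),\qquad d_k:=\|u^k-u^{k-1}\|_K^2\ge0,\qquad 1\le k\le N. \tag{3.1}$$

Put $S_n=d_1+\dots+d_n$ and $D_{ij}=\|u^i-u^j\|_K^2$. The numbers $D_{ij}$ may be negative.

Comparison with a solution does not by itself bound $S_n$, so we also compare the iterates with each other. Double-index recursions of this type go back to Crandall and Liggett [4]. Their use for residual bounds in normed spaces, and their interpretation by random walks, come from [1, 3]. The point here is that the recursion for squared distances needs no triangle inequality, and no sign information beyond (3.1).

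**Lemma 3.1.** *Assume (3.1), and let $1\le n\le N$. There are $\pi_1,\dots,\pi_n\ge0$, with sum $p$, such that*
$$\sum_j j\pi_j=1,\qquad \frac1{2\sqrt n}\le p\le\frac1{\sqrt n},\qquad \max\Big\{d_n,\ \frac p2S_n\Big\}\le\sum_j\pi_jD_{0j}. \tag{3.2}$$

**Proof.** For $n=1$ take $\pi_1=1$. Let $n\ge2$. For $1\le i<j\le n$, monotonicity gives
$$(u^i-u^j)^TK[(u^{i-1}-u^i)-(u^{j-1}-u^j)]\ge0 .$$
After expanding the squares, this is
$$D_{ij}\le\tfrac12D_{i-1,j}+\tfrac12D_{i,j-1}-\tfrac12(d_i+d_j). \tag{3.3}$$

Start a random walk at $(i,j)=(n-1,n)$. At each move, decrease one of the two indices by one, each with probability $1/2$. Stop when $i=j$ or $i=0$, which takes at most $2n$ moves. Let $\pi_j$ be the probability of stopping at $(0,j)$.

Let $Y\ge0$ be the sum of $d_i+d_j$ over the states visited before stopping. Iterating (3.3) and using $D_{ii}=0$, we get
$$d_n+\tfrac12\,\mathbb E\,Y\le\sum_j\pi_jD_{0j}.$$
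A path that reaches $i=0$ starts with $j=n$ and visits each of $i=n-1,\dots,1$. On such a path $Y\ge S_n$. This proves the last inequality in (3.2).

The gap $j-i$ is a simple symmetric random walk started at $1$. Optional stopping gives $\sum_j j\pi_j=1$. If the gap first vanishes at time $2l+1$, then $i$ has been decreased $l$ times. Hence the walk stops on the diagonal exactly when the gap vanishes within $2n-3$ moves. By the classical formula in [6, Chapter III],
$$p=\binom{2n-2}{n-1}4^{1-n},$$
and this number lies between $1/(2\sqrt n)$ and $1/\sqrt n$. $\square$

**Theorem 3.2.** *Assume (3.1), and let $\rho\ge0$ satisfy $|(u^0)^TK(u^k-u^{k-1})|\le\rho\sqrt{d_k}$ for $1\le k\le N$. Then*
$$S_n\le41\rho^2n^{1/3}\qquad\text{and}\qquad d_n\le13\rho^2n^{-1/6},\qquad 1\le n\le N .$$

**Proof.** Since $0\in T(0)$, we have $\|u^k\|_K^2\le\|u^{k-1}\|_K^2-d_k$. Let $Z=\max_{n\le N}S_n/n^{1/3}$. Then
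$$D_{0j}=\|u^j\|_K^2-\|u^0\|_K^2-2(u^0)^TK(u^j-u^0)\le2\rho\sum_{k\le j}\sqrt{d_k}\le2\rho\sqrt{jS_j}\le2\rho\sqrt Z\,j^{2/3}.$$
By Hölder's inequality, $\sum_j\pi_jj^{2/3}\le p^{1/3}$. Thus Lemma 3.1 yields
$$\max\{d_n,\ pS_n/2\}\le2\rho\sqrt Z\,p^{1/3}. \tag{3.4}$$
It follows that $S_n\le4\rho\sqrt Z\,(4n)^{1/3}$ for every $n\le N$. Hence $Z\le16\cdot4^{2/3}\rho^2\le41\rho^2$. Substituting this and $p\le n^{-1/2}$ in (3.4) gives the bound on $d_n$. $\square$

## 4 Convergence of the direct update form under Conditions A

### 4.1 Arbitrary proximal coefficients

**Theorem 4.1.** *Let $\{w^k\}$ be generated by (1.2), and let Conditions A hold at steps $0,\dots,N$. Then*
$$\sum_{k=0}^{N-1}\|\Delta w^k\|_G^2\le C_\nu R^2N^{1/3},\qquad \|\Delta w^k\|_G^2\le C_\nu R^2(k+1)^{-1/6}\quad(k<N). \tag{4.1}$$
*In particular,*
$$\min_{1\le k\le N}\operatorname{res}(w^k)\le C_\nu(1+\|A\|+\|B\|)\,R\,N^{-1/3}.$$

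**Proof.** Lemma 2.1 gives $\|u^0\|_G\le(1+1/\mu)R$. By Lemma 2.2, Theorem 3.2 applies with $\rho=2\|u^0\|_G/\sqrt\mu$.

For $1\le k<N$, each block of $\Delta w^k$ occurs in $u^k-u^{k-1}$ or in $u^{k+1}-u^k$. Therefore $\mu\|\Delta w^k\|_G^2\le d_k+d_{k+1}$. The step $k=0$ is covered by Lemma 2.1. This proves (4.1), and the residual bound follows from (2.3). $\square$

### 4.2 Coefficients with $\Gamma\ge1$

The condition $\Gamma\ge1$ still allows both $P$ and $Q$ to be indefinite.

**Theorem 4.2.** *Let the assumptions of Theorem 4.1 hold, and let $\Gamma\ge1$. Then*
$$\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)^3\|\Delta w^k\|_G^2\le C_\nu R^2. \tag{4.2}$$
*In particular,*
$$\min_{1\le k\le N}\operatorname{res}(w^k)\le C_\nu(1+\|A\|+\|B\|)\,R\,N^{-1/2}.$$

**Proof.** Choose $t\in[0,1]$ with $t\le\|B\|^{-2}$ and $1-t\le\|A\|^{-2}$. Put $z^k=t(By^k-Ax^k)$. For $k\ge1$, (2.1c) gives
$$E_k\ge\|\lambda^k\|^2+t(\|By^k\|^2-\|Ax^k\|^2)=\|\lambda^k\|^2+(\lambda^{k-1}-\lambda^k)^Tz^k .$$
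Let $\phi_k=(N+1-k)^2$, so that $\phi_{N+1}=0$. Summation by parts yields
$$\sum_{k=1}^N\phi_kE_k\ge\phi_1(\lambda^0)^Tz^1+\sum_{k=1}^N\Big\{\phi_k\|\lambda^k\|^2+(\lambda^k)^T(\phi_{k+1}z^{k+1}-\phi_kz^k)\Big\}.$$

By (4.1), $\|\Delta z^k\|\le C_\nu R$ for $k<N$, and so $\|z^k\|\le C_\nu R(k+1)$ for $k\le N$. Therefore
$$\|\phi_{k+1}z^{k+1}-\phi_kz^k\|\le\phi_{k+1}\|\Delta z^k\|+2\sqrt{\phi_k}\,\|z^k\|\le C_\nu RN\sqrt{\phi_k}.$$
Completing the square shows that each term in braces is at least $-C_\nu R^2N^2$. Hence $\sum_k\phi_kE_k\ge-C_\nu R^2N^3$.

On the other hand, (2.4) gives $E_k\le R^2-\mu\sum_{l<k}\|\Delta w^l\|_G^2$. Since $\sum_{k=l+1}^N\phi_k\ge(N-l)^3/3$, we obtain (4.2). The weights in (4.2) sum to at least $N/4$, so (2.3) gives the residual bound. $\square$

**Corollary 4.3.** *Let Conditions A hold at every step. Then $\operatorname{res}(w^k)\to0$, and all cluster points of $\{w^k\}$ are solutions. Moreover:*

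a) *If $\Gamma>1$, then $\{w^k\}$ converges to a solution.*

b) *If $\mathcal W^*$ is bounded, then $\operatorname{dist}(w^k,\mathcal W^*)\to0$. In this case $\{w^k\}$ converges, except possibly for at most $n_1$ values of the original coefficient $r$. These values depend only on the problem, $H$ and $s$.*

**Proof.** The first statement follows from (4.1), (2.3) and the continuity of $F$. We next show that $\{w^k\}$ is bounded in both cases.

In case a), $\|w\|^2_{M_A}\ge(1-1/\Gamma)\|w\|^2$ on the subspace $\{w:Ax+By=0\}$. The distance of $w^k$ from this subspace tends to zero, and $E_k\le E_0$. This gives boundedness.

In case b), suppose that $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to e$ along a subsequence. Then $te\in\mathcal W$ for all $t\ge0$. Monotonicity and $\operatorname{res}(w^k)\to0$ give $e^TF(w)\le0$ for all $w\in\mathcal W$. Thus $(w-te)^TF(w)\ge0$ on $\mathcal W$. By Minty's characterization of solutions (see [5, Section 2.3]), $te\in\mathcal W^*$ for all $t\ge0$. This is a contradiction.

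The solution used for the normalization was arbitrary. Hence $\|w^k-w'\|^2_{M_A}$ converges for each $w'\in\mathcal W^*$. It follows that $(w^k)^TM_Av$ converges for each $v\in\mathcal L:=\operatorname{span}(\mathcal W^*-\mathcal W^*)$. Two cluster points therefore differ by a vector of $\mathcal L$ that is $M_A$-orthogonal to $\mathcal L$. They coincide if $M_A$ is nondegenerate on $\mathcal L$.

In case a), $M_A$ is positive definite on $\mathcal L$. In case b), return to the original variables. The determinant of $M_A$ on $\mathcal L$ is a polynomial in $r$ of degree at most $n_1$, and it is positive for large $r$. $\square$

**Remark 4.4.** One extra test restores the order $N^{-1/2}$ for every $\Gamma$. Suppose that, in addition to Conditions A, the chord $d=x^N-x^0$ satisfies $\|Ad\|^2\le\nu\|d\|^2$. Then
$$E_N\ge(1-\nu)\|d\|^2-4R\|d\|-R^2\ge-C_\nu R^2,$$
and (2.4) gives $\sum_{k<N}\|\Delta w^k\|_G^2\le C_\nu R^2$.

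## 5 Lower bounds

Fix $\nu\in(0,1)$ and $\alpha,\beta>0$ with $1/\alpha+1/\beta<1$. We construct a slow run with $\|A\|^2\le\alpha$ and $\|B\|^2\le\beta$. In this section, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,\nu$.

The run has two kinds of components. The oscillating components have a large residual and pass Conditions A with room to spare, but their objective values are too low to be compatible with a nearby solution. The drifting component raises the objective values, and its violation of Conditions A is hidden by the oscillations.

### 5.1 The oscillating components

For a linear objective $\mathbf c^T\xi$ and a constraint $\Sigma\xi=0$ with diagonal $\Sigma$, placed in either block, the scheme is

$$\Delta\xi^k=-\mathbf c+\Sigma(\psi^k-\Sigma\xi^k),\qquad \psi^{k+1}=\psi^k-\Sigma\xi^{k+1}. \tag{5.1}$$

We start it from $\xi^0=\psi^0=0$.

**Lemma 5.1.** *There are $c_0\in(0,1)$ and $\bar\epsilon=\bar\epsilon(\nu)\in(0,1/2]$ with the following property. For every $\epsilon\in(0,\bar\epsilon]$ and every $N$, there are a vector $\mathbf c$ and a diagonal matrix $\Sigma$ with $\|\Sigma\|<1$ such that, for $0\le k\le N+1$,*
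$$\mathbf c^T\xi^k\ge-\frac2\epsilon e^{-\epsilon k/2},\qquad \|\Delta\xi^k\|^2\ge c_0e^{-\epsilon^2k/2},\qquad \|\Sigma\Delta\xi^k\|^2\le\frac\nu2\|\Delta\xi^k\|^2. \tag{5.2}$$

**Proof.** Write the diagonal entries of $\Sigma$ as $\sin\omega_l$, with $\omega_l\in(0,\pi/2)$. Eliminating $\psi^k$ gives $\xi^1=-\mathbf c$ and $\xi^{k+1}=(I-\Sigma^2)(2\xi^k-\xi^{k-1})$. Hence $\xi_l^k=-\mathbf c_lU_k(\omega_l)$ and $(\Delta\xi_l^k)^2=\mathbf c_l^2W_k(\omega_l)$, where
$$U_k=\cos^{k-1}\omega\,\frac{\sin k\omega}{\sin\omega},\qquad W_k=\cos^{2k-2}\omega\,\cos^2((k+1)\omega).$$
By the recursion, these are polynomials in $\sin^2\omega$. So (5.2) involves only finitely many moments of the measure with masses $\mathbf c_l^2$ at the points $\sin^2\omega_l$.

Gauss quadrature has positive weights and interior nodes. It therefore suffices to prove (5.2) with the sums replaced by integrals over $(0,\pi/2)$ against
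$$\varphi(\omega)\,d\omega,\qquad \varphi(\omega)=\frac{\epsilon\tan^2\omega}{(\tan^2\omega+\epsilon^2)^2}.$$

Substitute $\tau=\tan\omega$ and take the residue at $\tau=\mathrm i\epsilon$. This gives
$$\int U_k\varphi\,d\omega=\frac\epsilon2\operatorname{Im}\int_{-\infty}^{\infty}\frac{\tau(1-\mathrm i\tau)^{-k}}{(\tau^2+\epsilon^2)^2}\,d\tau=\frac{\pi k}{4(1+\epsilon)^{k+1}}\le ke^{-3\epsilon k/4}\le\frac2\epsilon e^{-\epsilon k/2},$$
which is the first inequality.

For $\omega\in[\epsilon/4,\epsilon/2]$ we have $\epsilon/4\le\tan\omega\le\epsilon/\sqrt2$. Thus $\varphi\ge1/(64\epsilon)$ and $\cos^{2k-2}\omega\ge e^{-\epsilon^2k/2}$ on this interval. The second inequality follows with
$$c_0=\frac1{256}\inf_{a\ge0}\int_1^2\cos^2(at)\,dt .$$
This constant is positive, because the integral is positive, is continuous in $a$, and tends to $1/2$.

Finally, consider $\int W_k\varphi\sin^2\omega\,d\omega$. The region $\sin^2\omega\le\nu/4$ contributes at most $(\nu/4)\int W_k\varphi\,d\omega$. On its complement, $\varphi\le4\epsilon/\nu$ and $W_k\le(1-\nu/4)^{k-1}$. If $\bar\epsilon$ is small, the contribution of the complement is at most $(\nu/4)c_0e^{-\epsilon^2k/2}$ for all $k\ge0$. The third inequality now follows from the second. $\square$

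### 5.2 The drifting component

Let $N\ge\bar\epsilon^{-2}$. We use the scales

$$\epsilon_i=N^{-2^{-i}},\qquad q_i=e^{-\epsilon_i/4},\qquad i=0,\dots,L,$$

where $L\ge1$ is the last index with $\epsilon_L\le\bar\epsilon$. Then $\epsilon_i=\epsilon_{i+1}^2$, $\epsilon_L>\bar\epsilon^2$ and $\epsilon_i/5\le1-q_i\le\epsilon_i/4$.

A number $\kappa\in(0,1]$ will be fixed later. Until then, the constants $c,C$ do not depend on it. With $V_i=\kappa^38^{-i}\epsilon_i^{1/3}$, put

$$v_k=\sum_iV_iq_i^k,\qquad \eta_k=\sum_i2^{-i}\epsilon_iq_i^k,$$
$$\chi_k=\sum_iV_i\frac{(1-q_i)^2}{2q_i-1}q_i^k,\qquad \ell_k=\sum_i\frac{V_iq_i^{k+1}}{2q_i-1},$$

where the sums run over $0\le i\le L$. These sequences are positive and strictly decreasing. They satisfy

$$2\ell_k-\ell_{k-1}=v_k,\qquad \ell_{k+1}=v_k+\chi_k,\qquad \chi_k\le\min\{v_k,\eta_k\},\qquad \sum_{k\ge0}\eta_k\le10. \tag{5.3}$$

We also need

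$$\eta_k\sum_{l=0}^kv_l\le14v_k. \tag{5.4}$$

To see this, expand the left side into the terms $2^{-n}\epsilon_nq_n^kV_i\sum_{l\le k}q_i^l$.

- If $i\ge n$, then $V_i/\epsilon_i\le8^{n-i}V_n/\epsilon_n$. The term is at most $5\cdot8^{n-i}V_nq_n^k$.
- If $i<n$, then $q_n^{k/2}\le q_i^k$ and $\epsilon_n(k+1)q_n^{k/2}\le4$. The term is at most $4\cdot2^{-n}V_iq_i^k$.

Summing these bounds proves (5.4).

Since $1/\alpha+1/\beta<1$, we can choose $a_1,a_2>1$ and $\delta>0$ with

$$a_1^{-2}+a_2^{-2}=1,\qquad a_1^2+\delta^2\le\alpha,\qquad a_2^2+\delta^2\le\beta .$$

The drifting component has variables $z_1,z_2\in\Re^2$ and the single constraint $A_dz_1+B_dz_2=0$, where $A_d=(a_1,-\delta)$ and $B_d=(-a_2,\delta)$.

Let $\gamma_1=1$, $\gamma_2=a_1^2-1$, $\chi_{1,k}=0$ and $\chi_{2,k}=\chi_k/a_2$. For $j=1,2$ and $k\ge0$, define points $z_j^k$ and prospective gradients $p_j^{k+1}$ by

$$\Delta z_j^k=\begin{pmatrix}a_j\gamma_jv_k+\delta\eta_k+\chi_{j,k}\\ a_j\eta_k\end{pmatrix},\qquad p_j^{k+1}=-\begin{pmatrix}\delta\eta_k+\chi_{j,k}\\ \delta\gamma_jv_k+a_j\eta_k\end{pmatrix}, \tag{5.5}$$

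starting from $z_1^0=(0,-\Lambda)$ and $z_2^0=((\ell_0-\ell_{-1})/a_2,-\Lambda)$. The constant $\Lambda>0$ is chosen in Lemma 5.2.

Because $a_2^2\gamma_2=a_1^2$, we have

$$A_d\Delta z_1^k=a_1^2v_k,\qquad B_d\Delta z_2^k=-a_1^2v_k-\chi_k. \tag{5.6}$$

By (5.3), (5.6) and induction, $A_dz_1^k+B_dz_2^k=\ell_{k-1}-\ell_k$ for all $k\ge0$. It follows that

$$\ell_k-(A_dz_1^k+B_dz_2^k)=v_k,\qquad \ell_k-(A_dz_1^{k+1}+B_dz_2^k)=-\gamma_2v_k .$$

Also, (5.5) gives $p_1^{k+1}=A_d^Tv_k-\Delta z_1^k$ and $p_2^{k+1}=-\gamma_2B_d^Tv_k-\Delta z_2^k$. Thus $(z_1^k,z_2^k,\ell_k)$ satisfies the scheme (1.2), with $p_1^{k+1},p_2^{k+1}$ as the operator values.

**Lemma 5.2.** *There is $\Lambda$, independent of $N$ and $\kappa$, and there are numbers $h_j^k$ $(j=1,2;\ k\ge1)$ such that*
$$h_j^k>h_j^l+(p_j^l)^T(z_j^k-z_j^l),\qquad k\ne l, \tag{5.7}$$
*and*
$$c\kappa^3\sum_{i=0}^L16^{-i}\epsilon_i^{1/3}q_i^{2k}\le h_j^k<(p_j^k)^Tz_j^k. \tag{5.8}$$

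**Proof.** We omit the index $j$ and set
$$h^k=-\frac12\sum_{l\ge k}(p^l+p^{l+1})^T\Delta z^l .$$
Both coordinates of $z^k$ and of $p^k$ increase strictly with $k$. Hence, for $l<k$,
$$(p^l)^T(z^k-z^l)<h^k-h^l<(p^k)^T(z^k-z^l),$$
which is (5.7).

By (5.5),
$$h^k\ge c\sum_{l\ge k}v_l\eta_l\ge c\sum_iV_i2^{-i}\epsilon_i\frac{q_i^{2k}}{1-q_i^2}.$$
Since $1-q_i^2\le\epsilon_i/2$, this gives the first inequality in (5.8).

By (5.3) and (5.5),
$$h^k\le C\sum_{l\ge k-1}\eta_l(v_l+\eta_l)\le C(v_{k-1}+\eta_{k-1}).$$
The first coordinate of $z^k$ is at most $C+C\sum_{l<k}v_l$, and the second is at most $C-\Lambda$. For large $\Lambda$, (5.4) therefore yields
$$(p^k)^Tz^k\ge(c\Lambda-C)(v_{k-1}+\eta_{k-1}).$$
The constants here do not depend on $\Lambda$. A sufficiently large $\Lambda$ gives the second inequality in (5.8). $\square$

### 5.3 The worst-case convex program

**Theorem 5.3.** *Let $\nu\in(0,1)$, and let $\alpha,\beta>0$ satisfy $1/\alpha+1/\beta<1$. For every sufficiently large $N$, there is a finite-dimensional problem*
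$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=0\}$$
*with convex $C^\infty$ functions $\theta_1,\theta_2$, with $\|A\|^2\le\alpha$ and $\|B\|^2\le\beta$, and with $0\in\mathcal W^*$, that has the following property. From some $w^0$ with $\|w^0\|\le1$, the scheme (1.2) with $r=s=1$ and $H=I$ satisfies Conditions A at steps $0,\dots,N$, and*
$$\min_{1\le k\le N}\operatorname{res}(w^k)\ge cN^{-1/3},\qquad \|w^N\|\ge cN^{2/3}.$$

**Proof.** *The trajectory.* Put $\sigma_i=\kappa^24^{-i}\epsilon_i^{1/3}$, so that $V_i=\kappa2^{-i}\sigma_i$. For each $i<L$, take the system of Lemma 5.1 with $\epsilon=\epsilon_{i+1}$, and multiply its cost vector by $\sigma_i$. Denote the direct sum of these systems again by $(\Sigma,\mathbf c,\xi^k,\psi^k)$.

Add an unconstrained scalar variable $\zeta$ with objective $\frac12(q_L^{-1}-1)\zeta^2$. The sequence $\zeta^k=\sigma_Lq_L^k/(1-q_L)$ satisfies the scheme for this variable. By (5.2), for $0\le k\le N+1$,

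$$\mathbf c^T\xi^k\ge-32\kappa^4\sum_{i=1}^L16^{-i}\epsilon_i^{1/3}q_i^{2k}, \tag{5.9}$$
$$\|\Delta\xi^k\|^2+|\Delta\zeta^k|^2\ge c_0\sum_{i=0}^L\sigma_i^2q_i^{2k}. \tag{5.10}$$

Let $x=(z_1,\xi,\zeta)$ and $y=(z_2,\xi',\zeta')$, with the constraints
$$A_dz_1+B_dz_2=0,\qquad \Sigma\xi=0,\qquad \Sigma\xi'=0 .$$
Then $\|A\|^2\le\alpha$ and $\|B\|^2\le\beta$. The intended iterates are
$$x^k=(z_1^k,\xi^k,\zeta^k),\qquad y^k=(z_2^k,\xi^k,\zeta^k),\qquad \lambda^k=(\ell_k,\psi^k,\psi^k).$$
Since $\epsilon_L>\bar\epsilon^2$, we have $\|w^0\|\le C$.

*Conditions A.* The Cauchy–Schwarz inequality gives $v_k^2\le\frac43\kappa^2\sum_i\sigma_i^2q_i^{2k}$. Together with (5.2), (5.3), (5.6) and (5.10), this yields
$$\max\{\|A\Delta x^k\|^2,\|B\Delta y^k\|^2\}\le\Big(C\kappa^2+\frac\nu2\Big)\big(\|\Delta\xi^k\|^2+|\Delta\zeta^k|^2\big).$$
Now fix $\kappa$, independently of $N$, so small that $C\kappa^2\le\nu/2$ and that (5.8) and (5.9) give
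$$h_j^k+\mathbf c^T\xi^k>0,\qquad j=1,2,\quad 1\le k\le N+1. \tag{5.11}$$
Then Conditions A hold at steps $0,\dots,N$.

*The objective functions.* We use the standard interpolation of convex data by a maximum of affine functions; see [15]. Let
$$\Phi(\xi,\zeta)=\mathbf c^T\xi+\tfrac12(q_L^{-1}-1)\zeta^2,$$
and let $\Phi_k\le\Phi$ be its affine tangent at $(\xi^k,\zeta^k)$. For $1\le k\le N+1$, define
$$\Psi_k(x)=h_1^k+(p_1^k)^T(z_1-z_1^k)+\Phi_k(\xi,\zeta).$$
By (5.7), (5.11) and (5.8), respectively,
$$\Psi_k(x^k)>\Psi_l(x^k)\quad(l\ne k),\qquad \Psi_k(x^k)>0,\qquad \Psi_k(0)<0 .$$
Hence $\max\{0,\Psi_1,\dots,\Psi_{N+1}\}$ equals $\Psi_k$ near $x^k$ and vanishes near the origin. Convolution with a smooth, even probability density of sufficiently small support preserves these properties and convexity. Call the result $\theta_1$, and construct $\theta_2$ in the same way.

Both gradients vanish at the origin, so $0\in\mathcal W^*$. At $x^k$ and $y^k$ they take the prescribed values. The sub-problems in (1.2) have unique solutions, so the scheme generates exactly $w^1,\dots,w^{N+1}$.

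*The estimates.* For $1\le k\le N$, the vector $F(w^k)$ contains the blocks $\mathbf c-\Sigma\psi^k$ and $\Sigma\xi^k$. By (5.1), and by (5.2) for the system with $i=0$,
$$2\operatorname{res}(w^k)^2\ge\|\Delta\xi^k\|^2\ge c_0\sigma_0^2q_0^{2N}=c_0\kappa^4e^{-1/2}N^{-2/3}.$$
The first coordinate of $z_1^N$ is at least $NV_0q_0^N=\kappa^3e^{-1/4}N^{2/3}$.

Finally, replacing $\theta_j(\cdot)$ by $C^{-2}\theta_j(C\,\cdot)$ and $w^0$ by $w^0/C$ divides all iterates and residuals by $C$. This achieves $\|w^0\|\le1$. $\square$

On the same problem, the conservative coefficients $r=\alpha/\nu$ and $s=\beta/\nu$ reach a residual $O(N^{-1/2})$ within $N$ steps, by Theorem 4.2. The estimate for $\|w^N\|$ shows in addition that Conditions A give no bound on $\|w^k-w^*\|$ in terms of $\|w^0-w^*\|$ and $\alpha,\beta,\nu$.

To state the full result, let $\alpha,\beta>0$ be arbitrary. Consider the normalized problems, in all dimensions, with $\|A\|^2\le\alpha$ and $\|B\|^2\le\beta$. Let $e_N$ be the supremum of $\min_{1\le k\le N}\operatorname{res}(w^k)$ over their runs that have $\|w^0\|\le1$ and satisfy Conditions A at steps $0,\dots,N$.

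**Corollary 5.4.** *For fixed $\alpha,\beta>0$ and $\nu\in(0,1)$, as $N\to\infty$,*
$$e_N=\begin{cases}\Theta(N^{-1/2}),&1/\alpha+1/\beta\ge1,\\ \Theta(N^{-1/3}),&1/\alpha+1/\beta<1.\end{cases}$$
*The same holds if the supremum is restricted to convex programs.*

**Proof.** In view of Theorems 4.1, 4.2 and 5.3, only the lower bound $N^{-1/2}$ remains. The familiar slow rotation supplies it. Take scalar variables, $f=g=0$, $B=0$, $A=\sin\omega=N^{-1/2}$ and $w^0=(0,0,1)$. For large $N$, we have $\|A\|^2\le\min\{\alpha,\nu\}$, so Conditions A hold. The iterates are
$$x^k=\cos^{k-1}\omega\,\sin k\omega,\qquad \lambda^k=\cos^k\omega\,\cos k\omega .$$
Hence $\operatorname{res}(w^k)\ge\sin\omega\cos^N\omega\ge\frac12N^{-1/2}$ for $k\le N$. $\square$

## 6 Conclusions

For the linearized ADM with the direct update form, Conditions A alone force the residual to zero, although the contraction metric may be indefinite. The dimension-free number of iterations needed for residual $\varepsilon$ is of order $\varepsilon^{-2}$ when $\Gamma\ge1$ and of order $\varepsilon^{-3}$ when $\Gamma<1$. An additional test on the chord $x^N-x^0$ restores the order $\varepsilon^{-2}$.

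The sharp bounds concern the best iterate. The last-iterate order $N^{-1/12}$ given by (4.1) is not claimed to be optimal. In Theorem 5.3, the dimension and the smoothness constants depend on $N$. We have not settled convergence of the whole sequence outside the cases of Corollary 4.3, nor the behaviour of the combinative update form of [8] when $M_A$ is indefinite.
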